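\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\pf}{\noindent\textbf{Proof} }

\title{Uniqueness and Nondegeneracy of Pathwise Optimal Controls for a
Language Competition Model with One Generic Localized Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pathwise optimal control of two competing languages whose
densities solve a nonlinear stochastic parabolic system with positive initial
and boundary data. The controls are the growth rates and the statuses, and
they may depend on the whole noise path. We show that one Brownian motion,
acting on one language in an arbitrarily small ball, can remove all
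degeneracy from this nonconvex problem, in any dimension and on any time
horizon. We assume that the spatial profile of this noise satisfies a
H\"ormander-type condition, which we prove to be generic. Near its support
and near the final time, we also assume that the data are smooth and that the
reference controls lie strictly between their bounds. Then, almost surely,
distinct local minimizers have distinct costs and every local minimizer has
quadratic growth. Suppose also that the growth rates have positive lower
bounds, and that the competition exponent satisfies $\alpha<1$, or $\alpha<2$
with equal diffusion coefficients. Then there is exactly one optimal control,
and it is Lipschitz stable under H\"older-bounded perturbations of the noise
path. Two further results show that uniqueness can fail without a condition
on the noise, and that the optimal control is in general not adapted.
\end{abstract}

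\noindent\textbf{Keywords:} Pathwise optimal control, Nonlinear stochastic
parabolic equation, Almost sure uniqueness, Quadratic growth, H\"ormander
condition, Language competition.\\

\noindent\textbf{MSC:} 49K20, 49J20, 49K40, 35R60.

\section{Introduction}

When two languages share a territory, speakers move from one to the other,
and the weaker language may disappear. Abrams and Strogatz \cite{AS}
described this process by a switching rate which depends on the status of
each language and on a power $\alpha$ of its number of speakers. Their data
gave $\alpha\approx1.3$. In \cite{PH}, Patriarca and Heinsalu added
diffusion, advection and logistic growth, with one diffusion coefficient for
both populations. Esmaili and Eslahchi \cite{EE} introduced multiplicative
noise, took the statuses and the growth rates as controls, and minimized a
quadratic cost separately for each realization of the noise. A model of
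tumour growth is treated in a similar way in \cite{EET}.

The main result of \cite{EE}, its Theorem 4, asserts that there is almost
surely a unique optimal control, which is adapted and is given by a
projection formula. This assertion has to be corrected before it can be
improved. We show that uniqueness fails for some data allowed in \cite{EE}
(Theorem \ref{counter}), and that in general no adapted control is optimal
path by path (Theorem \ref{adapt}). The problem therefore belongs to pathwise,
or anticipative, control; see \cite{DFG,FLZ} for dynamic programming and
\cite{FHTZ} for the maximum principle in that setting. What remains to be
decided is when the pathwise optimum is unique.

Deterministic semilinear problems can have several global minimizers
\cite{Pig,CH}, and a known sufficient condition for uniqueness asks for a
small adjoint state \cite{ADH}. For stochastic reaction--diffusion equations
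with an expected cost, existence is proved in \cite{SW} for deterministic
controls and in \cite{KMMS} in the martingale formulation. The closest results
on uniqueness caused by noise concern finite-dimensional random Lagrangian
systems. There the minimizer is unique \cite{IK} and nondegenerate \cite{KZ}
if the random potentials embed the configuration space into $\R^n$. Finitely
many noises cannot embed a space of population densities in this way.

In this paper we prove that one Brownian motion is nevertheless enough. Its
spatial profile $g$ may be arbitrarily small, may be supported in an
arbitrarily small ball, and may act on one language only. It may also act
identically on both languages if their diffusion coefficients differ. The
profile itself need not distinguish the points of its support. The diffusion
produces the new profiles $(D\nabla g\cdot\nabla)^ig$, and we only require
these to distinguish points (assumption \textbf{E}), which they do
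generically. We also need positive initial and boundary data and, near the
support of $g$ at the final time, smooth data and reference controls strictly
inside their bounds. Under these assumptions Theorem \ref{main} shows, for all
$T>0$ and $\alpha>0$, that almost surely all local minimizers have quadratic
growth and pairwise distinct costs. Existence, global quadratic growth and
stability with respect to the noise are proved under the further assumption
\textbf{F}, which covers the exponent and the equal diffusions of \cite{PH}.

Several tools come from other work. Differentiating the optimal value with
respect to the noise is the method of \cite{IK,KZ}. The use of Brownian
roughness to generate brackets without adaptedness goes back to \cite{HM,FS}.
The generation of $|\nabla g|^2$ from $g$ is known in bilinear control
\cite{DN}. For unique continuation we use the Carleman estimate of \cite{FI}
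and the method of \cite{LM}, which is applied to forward--backward systems in
\cite{BC}. The exponential change of variables and the projection formula
appear in \cite{EE}. The main new step is Theorem \ref{obs}: a single scalar
function of time determines the whole solution of the optimality system.

Section 2 sets out the model and the control problem. Subsection 2.1 contains
the adjoint equations, Subsection 2.2 the main results, and Subsection 2.3 a
study of the assumptions. Section 3 is a summary. The auxiliary lemmas are
proved in the Appendix.

\section{Model and Optimal Control Problem}

Fix $T>0$ and put $Q=\Omega\times(0,T)$. Let $B=(B_1,\dots,B_n)$, $n\ge1$, be
a Brownian motion with respect to a complete filtration $\mathfrak F(t)$. The
densities $f=(f_1,f_2)$ and the control $u=(\beta_1,\beta_2,s_1,s_2)$ are
related by
\begin{equation}\label{spde}
df_j=\big(D_j\Delta f_j-\nabla\cdot(F_jf_j)+(A(f)u)_j\big)dt
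      +f_j\,h_j(x)\cdot dB,\qquad j=1,2,
\end{equation}
with $f_j=\psi_j$ on $\partial\Omega\times(0,T)$ and at $t=0$. Here
$h_j=(h_{1,j},\dots,h_{n,j})$, and the $2\times4$ matrix $A(f)$ is defined by
\[
A(f)u=(\beta_1f_1\sigma+R,\ \beta_2f_2\sigma-R),\qquad
\sigma=1-\frac{f_1+f_2}{N},\qquad
R=k(s_1f_1^\alpha f_2-s_2f_1f_2^\alpha).
\]
The admissible controls and the cost are
\[
\U=\{u\in L^2(Q)^4:\ l^*\le u\le l^{**}\ \text{a.e., componentwise}\},
\]
\begin{equation}\label{cost}
J=\frac12\int_Q\Big(|u-\bar u|^2+\sum_{j=1}^2\lambda_j(f_j-r_j)^2\Big)dx\,dt,
\qquad \bar u=(\bar\beta_1,\bar\beta_2,\bar s_1,\bar s_2).
\end{equation}
This is half of the cost in \cite{EE}. The constants
$D_j,\lambda_j,N,k,\alpha$ are positive. Throughout the paper we assume the
following.

\medskip
\noindent\textbf{A.} $\Omega\subset\R^d$, $d\geq1$, is a bounded connected
open set of class $C^2$.

\noindent\textbf{B.} $\psi_1,\psi_2\in C^2(\overline Q)$ are strictly positive.

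\noindent\textbf{C.} $F_j\in C^1(\overline\Omega)$,
$h_j\in C^2(\overline\Omega)$, and $h_j=0$ on $\partial\Omega$. The functions
$r_j,\bar u,l^*,l^{**}$ are deterministic and continuous on $\overline Q$, and
$0\le l^*\le l^{**}$.

\medskip
Let $g=(g_1,g_2)=(h_{1,1},h_{1,2})$ be the profile of $B_1$. For smooth $g$
define
\[
a^{(i)}=\big((D_1\nabla g_1\cdot\nabla)^ig_1,\
             (D_2\nabla g_2\cdot\nabla)^ig_2\big),\qquad
\mathcal S=\operatorname{span}\{a^{(i)}:i\ge1\}.
\]
The next two assumptions are used for uniqueness, and the third for existence.

\medskip
\noindent\textbf{D.} There are $t_0<T$ and an open set $\Omega_0$ with
$\operatorname{supp}g\subset\Omega_0\Subset\Omega$ such that
$h_j,F_j,r_j,\bar u$ are $C^\infty$ on $\Omega_0\times[t_0,T]$, and
$l^*<\bar u<l^{**}$ on $\overline{\Omega_0}\times\{T\}$.

\noindent\textbf{E.} There is a nonempty open set $O\subset\Omega$ such that,
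for all $x\in O$ and $x'\in\Omega\setminus\{x\}$, some $a\in\mathcal S$
satisfies $a(x)=(1,0)$ and $a(x')=(0,0)$.

\noindent\textbf{F.} $l_1^*,l_2^*>0$ on $\overline Q$, and either $\alpha<1$,
or $\alpha<2$ and $D_1=D_2$.

\medskip
We now give \eqref{spde} a meaning for each path. Let $\mathcal W$ be the
space of continuous $w:[0,T]\to\R^n$ with $w(0)=0$. For $b\in\R^n$ put
$E_j=e^{h_j\cdot b}$, $E=\operatorname{diag}(E_1,E_2)$ and
$L_j(b)=D_j\Delta+v_j\cdot\nabla+c_j$, where
\begin{align*}
v_j(x,b)&=2D_j\nabla(h_j\cdot b)-F_j,\\
c_j(x,b)&=D_j\Delta(h_j\cdot b)+D_j|\nabla(h_j\cdot b)|^2-\nabla\cdot F_j
          -F_j\cdot\nabla(h_j\cdot b)-\tfrac12|h_j|^2 .
\end{align*}
The state equation is
\begin{equation}\label{state}
\partial_ty_j=L_j(b)y_j+E_j^{-1}(A(Ey)u)_j,\quad b=w(t),\qquad
y=\psi\ \text{on the parabolic boundary},
\end{equation}
and we set $f=Ey$. For $w=B$ and adapted $u$, It\^o's formula turns
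\eqref{state} into \eqref{spde}.

Fix $q>d+2$. A \emph{solution} of \eqref{state} is a function
$y\in W^{2,1}_q(Q)^2$ which satisfies it and is strictly positive on
$\overline Q$. We define $J(w,u)$ by \eqref{cost} if there is a solution, and
put $J(w,u)=+\infty$ otherwise. An \emph{optimal control} is a minimizer of
$J(w,\cdot)$ on $\U$ with finite cost. A \emph{local minimizer} has finite
cost and is a minimizer on some $L^2$-neighbourhood in $\U$. We write
$\|\cdot\|_s$ for the $L^s$ norm and $[w]_\gamma$ for the $\gamma$-H\"older
seminorm. Under \textbf{F} we fix $\gamma\in(0,\frac12)$ with
$\alpha(1-\gamma)<1$, so that $[B]_\gamma<\infty$ almost surely.

\begin{theorem}\label{wp}
Problem \eqref{state} has at most one solution. If \textbf{F} holds, then for
every $\Lambda$ there is $M$ such that, for all $u\in\U$ and all
$w\in\mathcal W$ with $[w]_\gamma\le\Lambda$, the solution exists and
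$1/M<f_j<M$ on $\overline Q$. For such $w$ an optimal control exists.
\end{theorem}

\pf Any two solutions solve a common truncated problem of Lemma \ref{trunc}
(see Appendix), so they coincide.

Assume \textbf{F}. Let $y$ be a positive solution on $Q'=\Omega\times(0,T')$,
$T'\le T$, and put $S=1+\max_j\max_{\overline{Q'}}y_j$. The constants below
depend on $\Lambda$ and the data, but not on $u,T',S$. We claim that there is
$\theta\in(1,2)$ with the following property. For each $j$ there is a function
$U\ge cy_j$, at most $C_0$ on the parabolic boundary, such that
\begin{equation}\label{sub}
\partial_tU-D_j\Delta U\le\nabla\cdot Y+CS^\theta-cU^2,\qquad |Y|\le CU .
\end{equation}
We have $\beta_jy_j\sigma\le Cy_j-cy_j^2$ and $|R|\le CS^{1+\alpha}$. Thus for
$\alpha<1$ we may take $U=y_j$, $Y=v_jy_j$ and $\theta=1+\alpha$.

Let $1\le\alpha<2$ and $D_1=D_2$. Extend $w$ by zero to $t<0$, and put
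$\tau=S^{-\alpha}$ and $\tilde w(t)=\tau^{-1}\int_{t-\tau}^tw$. Then
$|w-\tilde w|\le\Lambda\tau^\gamma$ and
$|\tilde w'|\le\Lambda\tau^{\gamma-1}$. The functions
$\tilde y_j=e^{h_j\cdot\tilde w}y_j$ satisfy
\[
\partial_t\tilde y_j=L_j(w-\tilde w)\tilde y_j+(h_j\cdot\tilde w')\tilde y_j
+\beta_j\tilde y_j\sigma-(-1)^je^{-h_j\cdot(w-\tilde w)}R .
\]
In the sum of the two equations, the terms containing $R$ contribute at most
$C\tau^\gamma S^{1+\alpha}$, and those containing $\tilde w'$ at most
$C\tau^{\gamma-1}S$. This gives \eqref{sub} with $U=\tilde y_1+\tilde y_2$,
$Y=\sum_jv_j(x,w-\tilde w)\tilde y_j$ and $\theta=1+\alpha(1-\gamma)$.

Test \eqref{sub} with $W^{s-1}$, where $W=(U-C_0)_+$ and $s\ge3$. After
absorbing the gradient term we get
\[
c\int_{Q'}W^{s+1}\le C_s\int_{Q'}\big((W+C_0)^2W^{s-2}+S^\theta W^{s-1}\big).
\]
By Young's inequality, $\int_{Q'}y_j^{s+1}\le C_sS^{\theta(s+1)/2}$.

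The reaction term in \eqref{state} is bounded by $CS^3$. Extending it by zero
to $Q$ and using the linear $W^{2,1}_q$ estimate, we find
$\|y\|_{C^{1/2}(\overline{Q'})}\le CS^3$. If $S$ is large, some $y_j$
therefore exceeds $S/2$ within distance $cS^{-4}$ of its maximum point. This
region cannot meet the parabolic boundary, so it contains a half ball of that
radius. Hence $S^{s+1-4(d+1)}\le C_sS^{\theta(s+1)/2}$, and a large $s$ gives
$S\le C$.

Since $s_1,s_2\ge0$, we now have $\partial_ty_j-L_jy_j\ge-Cy_j$. The maximum
principle gives $y_j\ge c$. Thus $2/M\le f_j\le M/2$ for some $M$ independent
of $u$ and $T'$. The solution truncated at level $M$ therefore has no first
exit time from $\{1/M<f_j<M\}$, and it solves \eqref{state}. Finally, $\U$ is
weakly compact, and $J(w,\cdot)$ is weakly lower semicontinuous by Lemma
\ref{trunc}(c). \qed

\subsection{Adjoint Equations}

For $p\in\R^2$ let
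\[
G(x,b,y,p)=A(Ey)^{\top}E^{-1}p,\qquad
\ell(x,t,b,y)=\frac12\sum_j\lambda_j(E_jy_j-r_j)^2 .
\]
With $b=w(t)$ and $L_j^*$ the formal adjoint of $L_j$, the adjoint equations
are
\begin{equation}\label{adj}
-\partial_tp_j=L_j(b)^*p_j+\partial_{y_j}(u\cdot G+\ell),\qquad
p=0\ \text{on }\partial\Omega\times(0,T)\text{ and at }t=T .
\end{equation}

\begin{theorem}\label{adjthm}
If $J(w,u)<\infty$, then \eqref{adj} has a unique solution
$p\in W^{2,1}_q(Q)^2$, and $|p(x,t)|\le C(T-t)^{1/2}$.
\end{theorem}

\pf Apply Lemma \ref{trunc}(a) with $M$ so large that $1/M<f_j<M$. \qed

\medskip
We write $X=(y,p)$. By Lemma \ref{trunc}(d), the derivative of the cost with
respect to the path is represented by
\begin{equation}\label{Gamma}
\Gamma(t;w,u)=\int_\Omega\nabla_b\Big[\sum_jp_jL_j(b)y_j+u\cdot G+\ell
\Big]_{b=w(t)}dx\in\R^n .
\end{equation}
Put $\Theta=\ell+\bar u\cdot G-\frac12|G|^2$. Wherever $u=\bar u-G$, equations
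\eqref{state} and \eqref{adj} form the Hamiltonian system
\begin{equation}\label{ham}
\partial_tX=V(t,w(t),X),\qquad
V(t,b,X)=\big(L(b)y+\partial_p\Theta,\ -L(b)^*p-\partial_y\Theta\big).
\end{equation}
If $u=\bar u-G$ on $\operatorname{supp}g$ at time $t$, then the first
component $\Gamma_1$ of \eqref{Gamma} equals $\Gamma^0(t,w(t),X(t))$, where
\[
\Gamma^0(t,b,X)=\int_\Omega\partial_{b_1}
\Big[\sum_jp_jL_j(b)y_j+\Theta\Big]dx .
\]
The integrand vanishes outside $\operatorname{supp}g$.

We shall use the variables $(y,m)$, where $m_j=y_jp_j$. At $b=0$,
\[
G=\big(m_1\sigma,\ m_2\sigma,\ ky_1^{\alpha-1}(m_1y_2-m_2y_1),\
-ky_2^{\alpha-1}(m_1y_2-m_2y_1)\big).
\]
For general $b$ one replaces $y$ by $Ey$ and keeps $m$. Hence there is a
finite set $\mathcal E\subset\R^2$ such that
\begin{equation}\label{expand}
\Theta=\sum_{e\in\mathcal E}\exp\big((e_1h_1+e_2h_2)\cdot b\big)\,\Theta_e,
\end{equation}
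where $\Theta_e$ is $y_1^{e_1}y_2^{e_2}$ times a polynomial in $m$ with
coefficients depending on $(x,t)$. For $\varepsilon\ne0$ let
$H_\varepsilon=\sum_{e:\,e_1=\varepsilon}\Theta_e$. This is the part of degree
$\varepsilon$ in $y_1$ of
\begin{align}
\Theta|_{b=0}={}&y_1\Big[-\lambda_1r_1-\frac{\bar\beta\cdot m}{N}
 +\frac{|m|^2}{N}\Big(1-\frac{y_2}{N}\Big)
 +k\bar s_2y_2^{\alpha-1}m_2+k^2y_2^{2\alpha-1}m_1m_2\Big]\notag\\
&+\frac{y_1^2}{2}\Big[\lambda_1-\frac{|m|^2}{N^2}-k^2y_2^{2\alpha-2}m_2^2\Big]
 +k\bar s_1\big(y_1^{\alpha-1}y_2m_1-y_1^\alpha m_2\big)\label{list}\\
&-\frac{k^2}{2}\big(y_1^{\alpha-1}y_2m_1-y_1^\alpha m_2\big)^2
 +\text{terms free of }y_1 .\notag
\end{align}

\subsection{Existence and Uniqueness of Optimal Control}

Below, $I$ denotes an interval $(t_1,T]$ with $t_0\le t_1<T$, which may be
shortened finitely many times. A function on $\Omega_0\times I$ is called
\emph{regular} if all its spatial derivatives exist and are continuously
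differentiable in $(x,t)$.

\begin{theorem}\label{nec}\textup{\textbf{(Necessary Conditions)}}
For every $w\in\mathcal W$, every local minimizer $u^*$ satisfies
\begin{equation}\label{proj}
u^*=\mathcal F\big(\bar u-G(x,w(t),y,p)\big),
\end{equation}
where $\mathcal F$ is the projection onto the box $[l^*(x,t),l^{**}(x,t)]$. In
particular, $u^*$ is continuous on $\overline Q$. Under \textbf{D} there is
$I$ such that, on $\Omega_0\times I$, we have $u^*=\bar u-G$ and $X$ is a
regular solution of \eqref{ham}.
\end{theorem}

\pf By Lemma \ref{trunc}, $J$ agrees near $u^*$ with a truncated cost, and
$\int_Q(u^*-\bar u+G)\cdot(u-u^*)\ge0$ for all $u\in\U$. This is \eqref{proj}.
By Theorem \ref{adjthm}, $G\to0$ uniformly as $t\to T$. So under \textbf{D}
the projection is inactive on some $\Omega_0\times I$. Regularity follows from
Lemma \ref{reg}. \qed

\medskip
The following definition lets us treat non-uniqueness and degeneracy together.

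\begin{defin}\label{var}\upshape
Let $X$ be the state--adjoint pair of a local minimizer. Let
$Z=(\xi,\zeta)\in W^{2,1}_2(Q)^4$ vanish on $\partial\Omega\times(0,T)$, let
$\zeta(T)=0$, and suppose that
\begin{equation}\label{ineq}
|\partial_t\xi_j-D_j\Delta\xi_j|+|\partial_t\zeta_j+D_j\Delta\zeta_j|
\le C(|Z|+|\nabla Z|)\quad\text{a.e. in }Q,\ j=1,2 .
\end{equation}
We call $Z$ a \emph{variation} of $X$ in either of the following cases. In
each case we define $\delta P$ for functions and functionals $P$ of $X$.
\begin{itemize}
\item[(V1)] $X+Z$ is the pair of a local minimizer. Then
$\delta P=P(X+Z)-P(X)$.
\item[(V2)] $\partial_tZ=D_XV(t,w(t),X)Z$ on some $\Omega_0\times I$. Then
$\delta P=D_XP(X)Z$.
\end{itemize}
\end{defin}

A path $w$ is called \emph{rough} if, for every rational $t\in(0,T)$, every
point of $\R^n$ is a limit point of $(w(t+\tau)-w(t))/\sqrt\tau$ as
$\tau\downarrow0$.

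\begin{theorem}\label{obs}\textup{\textbf{(Observability)}}
Let \textbf{A}--\textbf{E} hold, let $w$ be rough, and let $Z$ be a variation
of $X$. If $\delta\Gamma^0(t,w(t))=0$ for almost all $t$ near $T$, then $Z=0$
in $Q$.
\end{theorem}

\pf By Theorem \ref{nec} and Lemma \ref{reg}, $X$ and $Z$ are regular on some
$\Omega_0\times I$. An \emph{observable} is a functional
\[
\Ob(t,X)=\int_{\Omega_0}P(x,t,X,\nabla X,\dots,\nabla^sX)\,dx,
\]
where $P$ is smooth for $y_1,y_2>0$ and vanishes for $x$ outside a compact
subset of $\Omega_0$. We call $\Ob$ \emph{blind} if $\delta\Ob(t)=0$ for all
$t\in I$. Blind observables form a vector space, and we shall show that it is
large.

\medskip
\noindent\emph{Step 1. Freezing the noise.}
Let $\Ob(t,b,X)$ have a density which is a finite sum of terms
$\pi(b)\exp(b\cdot\varphi(x))P$, with $\pi$ a polynomial, $\varphi$ smooth and
$P$ as above. This class contains $\Gamma^0$ and is stable under
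differentiation in $b$. The function $\Phi(t,b)=\delta\Ob(t,b)$ is $C^1$ in
$(t,b)$ and entire in $b$. We claim that
\begin{equation}\label{freeze}
\Phi(t,w(t))=0\ \text{on }I\quad\Longrightarrow\quad
\Phi(t,b)=0\ \text{on }I\times\mathbb C^n .
\end{equation}
For rational $t$, divide $\Phi(t+\tau,w(t+\tau))-\Phi(t,w(t))=0$ by
$\sqrt\tau$. Roughness gives $\nabla_b\Phi(t,w(t))\cdot z=0$ for every
$z\in\R^n$. By continuity, $\nabla_b\Phi(t,w(t))=0$ on $I$. Repeating the
argument, we see that all derivatives in $b$ vanish at $w(t)$. This proves
\eqref{freeze}.

Put $\mathcal D_b\Ob=\partial_t\Ob+D_X\Ob\,V(t,b,X)$. In both cases of
Definition \ref{var}, the chain rule gives
$\frac{d}{dt}\delta\Ob=\delta(\mathcal D_b\Ob)|_{b=w(t)}$. By \eqref{freeze},
if $\Ob$ is blind, then so is $\mathcal D_b\Ob$ for every fixed $b$.

\medskip
\noindent\emph{Step 2. The generated profiles.}
For $b=(\theta,0,\dots,0)$ we have
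\[
L_j(b)=L_j(0)+\theta T_j+\theta^2a^{(1)}_j,\qquad
T_j=2D_j\nabla g_j\cdot\nabla+D_j\Delta g_j-F_j\cdot\nabla g_j .
\]
Let $\mathcal T$ and $\mathcal M_a$ denote differentiation of observables
along the linear vector fields $(T_jy_j,-T_j^*p_j)_j$ and
$(a_jy_j,-a_jp_j)_j$. Let $V_e=(\partial_p\Theta_e,-\partial_y\Theta_e)$.
Integration by parts gives $D_X\Ob\,W=\int\Ob'\cdot W\,dx$, where $\Ob'$ is the
variational derivative. For blind $\Ob$, Step 1 and \eqref{expand} give, for
all $\theta\in\mathbb C$,
\[
0=c(t)+\theta\,\delta(\mathcal T\Ob)
+\theta^2\delta(\mathcal M_{a^{(1)}}\Ob)
+\sum_e\int\exp(\theta\,e\cdot g)\,\delta(\Ob'\cdot V_e)\,dx ,
\]
with $c(t)$ independent of $\theta$. The last sum is bounded for imaginary
$\theta$. Hence $\mathcal T\Ob$ and $\mathcal M_{a^{(1)}}\Ob$ are blind.

Since $[T_j,a_j]=2D_j\nabla g_j\cdot\nabla a_j$, the commutator of
$\mathcal T$ and $\mathcal M_{a^{(i)}}$ is $\pm2\mathcal M_{a^{(i+1)}}$.
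Therefore \emph{$\mathcal M_a$ preserves blindness for every
$a\in\mathcal S$.}

\medskip
\noindent\emph{Step 3. Moments.}
The hypothesis and \eqref{freeze} give, for all $\theta\in\mathbb C$,
\[
0=\delta\sum_j\int p_jT_jy_j\,dx+2\theta\,\delta\int a^{(1)}\cdot m\,dx
+\sum_e\int(e\cdot g)\exp(\theta\,e\cdot g)\,\delta\Theta_e\,dx .
\]
Using imaginary $\theta$ again, we see that $\int a^{(1)}\cdot m\,dx$ is blind.
Since $\mathcal T\int a^{(i)}\cdot m=-2\int a^{(i+1)}\cdot m$, the same holds
for $\int a\cdot m\,dx$ with any $a\in\mathcal S$. So
\[
-\mathcal D_0\int a\cdot m\,dx
=\sum_j\int p_j[L_j(0),a_j]y_j\,dx+\sum_e\int(e\cdot a)\Theta_e\,dx
\]
is blind. Applying $\mathcal M_{a'}$ replaces the operator in the first sum by
its commutator with $a_j'$, and multiplies $\Theta_e$ by $e\cdot a'$. Two
applications remove the first sum, because $[L_j(0),a_j]$ has order one. Thus
\begin{equation}\label{mom}
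\sum_{e\in\mathcal E}\int(e\cdot a^{(i_1)})\cdots(e\cdot a^{(i_s)})\,
\delta\Theta_e(x,t)\,dx=0
\qquad(t\in I,\ s\ge3,\ i_1,\dots,i_s\ge1).
\end{equation}

\medskip
\noindent\emph{Step 4. Localization.}
Fix $t\in I$. On the compact space $\operatorname{supp}g\times\mathcal E$
consider the signed measure $\delta\Theta_e(x,t)\,dx$. Let $\mu$ be its image
under the continuous map
$\Xi(x,e)=(e\cdot a^{(i)}(x))_{i\ge1}\in\R^{\mathbb N}$, and let $z_i$ be the
coordinates of $\R^{\mathbb N}$. By \eqref{mom}, each measure $z_i^3\mu$
annihilates all polynomials. By the Stone--Weierstrass theorem it is zero.
Hence $\mu$ vanishes away from the origin.

Assumption \textbf{E} forces $O\subset\operatorname{supp}g$. Let $x\in O$ and
$e_1=\varepsilon\neq0$. Then \textbf{E} shows that $\Xi(x,e)\ne0$, and that
$\Xi(x',e')=\Xi(x,e)$ implies $x'=x$ and $e_1'=\varepsilon$. So, for compact
$O_1\subset O$, the set $O_1\times\{e:e_1=\varepsilon\}$ is the full preimage
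of a compact set which avoids the origin. Consequently
$\int_{O_1}\delta H_\varepsilon\,dx=0$, and
\begin{equation}\label{local}
\delta H_\varepsilon=0\quad\text{on }O\times I
\qquad\text{for every }\varepsilon\ne0 .
\end{equation}

\medskip
\noindent\emph{Step 5. Poisson brackets.}
Let $\mathcal P$ be the set of smooth functions $P(x,t,y,p)$ with $\delta P=0$
on $O\times I$. By using cutoffs, it suffices that $P$ be defined near the
values of $X$, and also of $X+Z$ in case (V1). Smooth functions of elements of
$\mathcal P$ belong to $\mathcal P$. Define
\[
\{P,P'\}=\partial_yP\cdot\partial_pP'-\partial_pP\cdot\partial_yP' .
\]
In the variables $(y,m)$ this equals
$\sum_jy_j(\partial_{y_j}P\,\partial_{m_j}P'
-\partial_{m_j}P\,\partial_{y_j}P')$. We claim that
\begin{equation}\label{br}
P\in\mathcal P,\ \varepsilon\ne0\quad\Longrightarrow\quad
\{P,H_\varepsilon\}\in\mathcal P .
\end{equation}
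Let $a\in\mathcal S$ and $s\ge3$. The $s$-fold commutator of $\mathcal M_a$
with $\mathcal D_0$ preserves blindness. Three commutators remove $\partial_t$
and the linear second order part of $\mathcal D_0$, and each commutator
multiplies $V_e$ by $e\cdot a$. So this operator is differentiation along
$\sum_e(e\cdot a)^sV_e$. Apply it to $\int\varphi P\,dx$ with arbitrary
$\varphi\in C_c^\infty(O)$. We obtain
$\sum_e(e\cdot a)^s\delta\{P,\Theta_e\}=0$ on $O\times I$. At a given $x$
choose $a(x)=(1,0)$. Then
$\sum_{\varepsilon\ne0}\varepsilon^s\delta\{P,H_\varepsilon\}(x,t)=0$ for all
$s\ge3$, and a Vandermonde determinant gives \eqref{br}.

\medskip
\noindent\emph{Step 6. Recovering the four components.}
By \eqref{list}, $H_2=\frac12\lambda_1y_1^2\varpi$, where $\varpi=1+O(|m|)$
does not depend on $y_1$. The states stay in a compact subset of
$(0,\infty)^2$, and $m\to0$ uniformly as $t\to T$. After shortening $I$,
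\eqref{local} shows that
\[
U=y_1\sqrt\varpi,\qquad K_\varepsilon=H_\varepsilon/U^\varepsilon
\]
belong to $\mathcal P$. The functions $K_\varepsilon$ do not depend on $y_1$.
By \eqref{br} and the Leibniz rule, $\mathcal P$ is stable under
$\{K_\varepsilon,\cdot\}$ and under $\dd=\{\log U,\cdot\}$. For $P$ independent
of $y_1$,
\[
\dd P=\partial_{m_1}P+\frac{y_2}{2\varpi}
\big(\partial_{y_2}\varpi\,\partial_{m_2}P
-\partial_{m_2}\varpi\,\partial_{y_2}P\big).
\]
Since $\partial_{y_2}\varpi=O(|m|)$, only the first term lowers the order of
vanishing in $m$.

Fix $x_0\in O$ and evaluate all coefficients at $(x_0,T)$. There
$\bar s_1,\bar\beta_1>0$ by \textbf{C} and \textbf{D}. We look for
$P_0,P_1,P_2\in\mathcal P$, independent of $y_1$, such that on $\{m=0\}$
\begin{equation}\label{goal}
\partial_{y_2}P_0\ne0,\qquad P_1,P_2\ \text{are constant},\qquad
\partial_mP_1,\ \partial_mP_2\ \text{are linearly independent}.
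\end{equation}
We use \eqref{list}. The sign $\simeq$ means equality up to $O(|m|^2)$, and
$*$ stands for a coefficient whose value is irrelevant.

\emph{Case $\alpha\notin\{1,2,3\}$.} Take
$P_1=K_{\alpha-1}\simeq k\bar s_1y_2m_1$,
$P_2=K_\alpha\simeq-k\bar s_1m_2$ and $P_0=\dd P_1=k\bar s_1y_2+O(|m|)$.

\emph{Case $\alpha=3$.} Take $P_1=\dd K_4\simeq-k^2y_2^2m_1$,
$P_2=\dd K_5\simeq k^2y_2m_2$ and $P_0=\dd P_1=-k^2y_2^2+O(|m|)$.

\emph{Case $\alpha=2$.} Here
$K_1\simeq-\lambda_1r_1+(k\bar s_1y_2-\bar\beta_1/N)m_1+*\,m_2$. Take
$P_0=\dd K_1$, $P_2=\dd K_3\simeq k^2y_2m_2$ and
$P_1=\{K_1,P_2\}\simeq k^3\bar s_1y_2^2m_1+*\,m_2$.

\emph{Case $\alpha=1$.} Here $\varpi=1-q_1m_1^2-q_2m_2^2$ with $q_1,q_2>0$,
and $K_1=\kappa_0(m)+y_2\kappa_1(m)$, where
\[
\kappa_0=\frac{-\lambda_1r_1-\bar\beta_1m_1/N-\varrho m_2+|m|^2/N}
{\sqrt\varpi},\qquad
\kappa_1=\frac{2k^2m_1m_2-|m|^2/N^2}{\sqrt\varpi},
\]
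and $\varrho=\bar\beta_2/N+k(\bar s_1-\bar s_2)$. The operator $\dd$ acts as
$\partial_{m_1}$ on the part free of $y_2$, and as
$\partial_{m_1}+q_2m_2/\varpi$ on the coefficient of $y_2$. Up to $O(|m|^2)$,
the coefficients of $y_2$ in $\dd K_1$, $\dd^2K_1$ and $\dd^3K_1$ are therefore
\[
\pi_1=2\Big(k^2m_2-\frac{m_1}{N^2}\Big),\qquad -\frac{2}{N^2},\qquad
\pi_3=6q_1\pi_1-6\Big(k^2q_1+\frac{q_2}{N^2}\Big)m_2 .
\]
Take $P_0=\dd^2K_1$. If $\varrho=0$, take $P_1=K_1$ and $P_2=\dd K_1$, whose
linear parts are $-\bar\beta_1m_1/N$ and $*\,m_1+2k^2y_2m_2$. If
$\varrho\ne0$, take $P_1=\{K_1,\dd K_1\}\simeq\varrho y_2\pi_1$ and
$P_2=\{K_1,\dd^3K_1\}\simeq\varrho y_2\pi_3$.

Thus \eqref{goal} holds for every $\alpha>0$. At $(x_0,T)$, the map
$(y,m)\mapsto(U,P_0,P_1,P_2)$ is injective on $\{m=0\}$. Its Jacobian there is
block triangular and invertible. By compactness, it is still an injective
immersion when $y$ lies in a given compact set, $|m|$ is small and $(x,t)$ is
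near $(x_0,T)$. Its components lie in $\mathcal P$. Injectivity in case (V1),
and invertibility of the Jacobian in case (V2), give $Z=0$ near $(x_0,T)$.
Lemma \ref{ucp} now gives $Z=0$ in $Q$. \qed

\medskip
We can now prove the main result.

\begin{theorem}\label{main}\textup{\textbf{(Existence, Uniqueness and
Nondegeneracy)}}
Let \textbf{A}--\textbf{E} hold, with any $T>0$ and $\alpha>0$. Then, almost
surely:
\begin{itemize}
\item[(i)] Distinct local minimizers of $J(B,\cdot)$ have distinct costs. In
particular, there is at most one optimal control.
\item[(ii)] For every local minimizer $u^*$ there is $c>0$ such that
\begin{equation}\label{qg}
J(B,u)\ge J(B,u^*)+c\|u-u^*\|_2^2
\end{equation}
for all $u\in\U$ in an $L^2$-neighbourhood of $u^*$.
\end{itemize}
If \textbf{F} also holds, then almost surely:
\begin{itemize}
\item[(iii)] There is exactly one optimal control $u^*$. It is continuous, it
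satisfies \eqref{proj}, and \eqref{qg} holds for all $u\in\U$ with some $c>0$.
\item[(iv)] For every $\Lambda\ge[B]_\gamma$ there is $C$ such that, whenever
$[w]_\gamma\le\Lambda$, every optimal control $u_w$ for the path $w$ satisfies
$\|u_w-u^*\|_\infty\le C\|w-B\|_\infty$.
\end{itemize}
The constants depend on the realization of $B$.
\end{theorem}

\pf Fix a realization with the properties in Lemma \ref{typ}. We omit $B$ from
the notation for $J$ and $\Gamma$.

(i) Let $u^*$ and $u'$ be local minimizers with equal costs, and with pairs
$X$ and $X'$. Choose $M$ and a set $\mathcal B\in\mathfrak B$ containing both,
on which $J=J_M\ge J(u^*)$. By \eqref{key},
$\Gamma_1(\cdot;u')=\Gamma_1(\cdot;u^*)$ almost everywhere. Put $Z=X'-X$. By
\eqref{proj}, $|u'-u^*|\le C|Z|$, so \eqref{ineq} holds and $Z$ is a variation
of type (V1). By Theorem \ref{nec}, $\delta\Gamma^0(t,B(t))=0$ for almost all
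$t$ near $T$. Theorem \ref{obs} gives $Z=0$, and so $u'=u^*$.

(ii) Choose $M$ and a ball around $u^*$ on which $J=J_M\ge J(u^*)$ and all
states satisfy $1/M<f_j<M$. In its interior choose a smaller ball
$\mathcal B\in\mathfrak B$ which is a neighbourhood of $u^*$. By (i), $u^*$ is
the only minimizer on $\mathcal B$.

Every minimizing sequence in $\mathcal B$ converges strongly to $u^*$. Indeed,
by Lemma \ref{trunc}(c) it converges weakly to $u^*$, and the tracking part of
the cost converges. Hence $\|u-\bar u\|_2$ converges too, which gives strong
convergence.

Suppose that \eqref{qg} fails on $\mathcal B$ for every $c>0$. Let
$\frac12\geq\epsilon_\nu\downarrow0$. The functional
$J(u)-\frac{\epsilon_\nu}2\|u-u^*\|_2^2$ is weakly lower semicontinuous, so it
has a minimizer $u_\nu$ on $\mathcal B$. Its minimum is less than $J(u^*)$.
Hence $\rho_\nu=\|u_\nu-u^*\|_2>0$ and
\begin{equation}\label{excess}
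0\le J(u_\nu)-J(u^*)\le\epsilon_\nu\rho_\nu^2 .
\end{equation}
So $u_\nu\to u^*$, and for large $\nu$ the ball constraint is inactive. Let
$X_\nu,G_\nu$ and $X,G^*$ correspond to $u_\nu$ and $u^*$. The first order
condition for $u_\nu$ is
\begin{equation}\label{pert}
u_\nu=\mathcal F\big(\bar u-G_\nu+\epsilon_\nu(u_\nu-u^*)\big).
\end{equation}
Comparing with \eqref{proj}, we get the pointwise bound
\begin{equation}\label{ptw}
|u_\nu-u^*|\le2|G_\nu-G^*|\le C|X_\nu-X| .
\end{equation}

By Lemma \ref{trunc}(b), $X_\nu\to X$ in $W^{2,1}_q$, and
$Z_\nu=(X_\nu-X)/\rho_\nu$ is bounded in $W^{2,1}_2$. A subsequence converges
to some $Z$, weakly in $W^{2,1}_2$ and strongly in $L^2(0,T;H_0^1)$. By
\eqref{ptw}, $1\le C\|Z_\nu\|_2$, so $Z\ne0$. Also by \eqref{ptw}, the $Z_\nu$
satisfy \eqref{ineq} with one constant. This inequality passes to the limit,
since the expressions on its left converge weakly and its right side converges
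strongly.

By Lemma \ref{trunc}(a) and \eqref{ptw}, the argument of $\mathcal F$ in
\eqref{pert} differs from $\bar u$ by at most $C(T-t)^{1/2}$. So there is one
interval $I$ such that, for all large $\nu$,
\[
u_\nu=\bar u-G_\nu+\epsilon_\nu(u_\nu-u^*)\quad\text{on }\Omega_0\times I .
\]
The last term is $o(\rho_\nu)$ in $L^2$. Thus $X_\nu$ solves \eqref{ham} there
up to $o(\rho_\nu)$, and $Z$ is a variation of type (V2). For the same reason,
\[
\rho_\nu^{-1}\big(\Gamma_1(\cdot;u_\nu)-\Gamma_1(\cdot;u^*)\big)
\longrightarrow\delta\Gamma^0(\cdot,B(\cdot))\quad\text{in }L^1(I).
\]
By \eqref{key} and \eqref{excess}, the integral of the left side against any
$\eta\in\mathfrak N$ supported in $I$ is $O(\sqrt{\epsilon_\nu})$. Hence
$\delta\Gamma^0(t,B(t))=0$ almost everywhere on $I$. Theorem \ref{obs} gives
$Z=0$, a contradiction.

(iii) Existence follows from Theorem \ref{wp}, uniqueness from (i), and the
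formula from Theorem \ref{nec}. Now $J=J_M$ on all of $\U$. As in (ii), every
minimizing sequence converges strongly to $u^*$. So $J-J(u^*)$ has a positive
lower bound outside the neighbourhood given by (ii). Since $\U$ is bounded,
\eqref{qg} holds everywhere with a smaller $c$.

(iv) By Theorem \ref{wp}, one level $M$ serves for all paths with
$[w]_\gamma\le\Lambda$. Optimality of $u_w$, and Lemma \ref{trunc}(d) along
the segment from $B$ to $w$, give
\begin{align*}
c\|u_w-u^*\|_2^2
&\le\big[J(B,u_w)-J(w,u_w)\big]-\big[J(B,u^*)-J(w,u^*)\big]\\
&\le C\|w-B\|_\infty\|u_w-u^*\|_2 .
\end{align*}
By \eqref{proj}, Lemma \ref{trunc}(b) and interpolation,
\begin{align*}
\|u_w-u^*\|_\infty&\le C\big(\|u_w-u^*\|_q+\|w-B\|_\infty\big)\\
&\le\tfrac12\|u_w-u^*\|_\infty+C\big(\|u_w-u^*\|_2+\|w-B\|_\infty\big).
\end{align*}
The two estimates prove (iv). \qed

\medskip
By (iv), $u^*$ is a measurable function of $B$. One may also take for $w$ the
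piecewise linear interpolation of $B$ with mesh $\tau$, for which
$[w]_\gamma\le3[B]_\gamma$. By L\'evy's modulus of continuity, all optimal
controls of these Wong--Zakai problems converge uniformly to $u^*$, almost
surely at the rate $O(\sqrt{\tau\log(1/\tau)})$.

\subsection{The Role of the Assumptions}

We first show that \textbf{E} is generic.

\begin{theorem}\label{gen}
Let $\chi,g_1^0,g_2^0\in C_c^\infty(\Omega)$ with $\chi\not\equiv0$. For
Lebesgue-almost every polynomial $P$ of degree at most $4d+11$, the profile
$g=(g_1^0+\chi P,\ g_2^0)$ satisfies \textbf{E}. If $D_1\ne D_2$, the same is
true of $g=(g_1^0+\chi P,\ g_1^0+\chi P)$.
\end{theorem}

In particular one may take $n=1$ and $g=(\chi P,0)$, with $\chi$ supported in
any ball. Multiplying $g$ by a nonzero constant does not change $\mathcal S$,
so the noise may be arbitrarily weak.

\medskip
\pf Put $s=2d+5$ and $g_1^{[i]}=(\nabla g_1\cdot\nabla)^ig_1$. Then
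$g_1^{[1]}=|\nabla g_1|^2$. For $i\ge2$, $g_1^{[i]}$ equals
$2\nabla^ig_1[\nabla g_1,\dots,\nabla g_1]$ plus terms involving only
derivatives of order less than $i$. So the map from the $s$-jet of $g_1$ at
$x$ to $(g_1^{[i]}(x))_{i\le s}$ is a submersion wherever
$\nabla g_1(x)\ne0$.

Let $O=\{\chi\ne0,\ \nabla g_1\ne0\}$, which is nonempty for almost every $P$.
Suppose that the condition in \textbf{E} fails at $x\in O$ and $x'\ne x$. By
linear algebra there is $z\in\R^3$ with
\begin{equation}\label{bad}
a_1^{(i)}(x)-z_1a_2^{(i)}(x)-z_2a_1^{(i)}(x')-z_3a_2^{(i)}(x')=0,
\qquad i=1,\dots,s .
\end{equation}
A polynomial of degree at most $2s+1$ can have any $s$-jet at $x$ and zero
$s$-jet at $x'$. In the first case, system \eqref{bad} therefore has rank $s$
with respect to $P$. In the second case its first two terms equal
$(D_1^i-z_1D_2^i)g_1^{[i]}(x)$. The factor vanishes for at most one $i$, so
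the rank is at least $s-1$.

Hence the solutions $(P,x,x',z)$ lie in countably many submanifolds of
codimension $2d+4$. The variables $(x,x',z)$ have dimension $2d+3$, so the
projection to the space of polynomials is a null set. \qed

\medskip
Assumption \textbf{E} cannot be omitted. The next example also explains the
restriction $D_1\ne D_2$ in Theorem \ref{gen}.

\begin{theorem}\label{counter}
Let $h_1=h_2\in C_c^\infty(\Omega;\R^n)$, $D_1=D_2$, $F_j=0$, $\alpha=N=1$ and
$\psi_j=1$. Let all components of $l^*,\bar u,l^{**}$ equal $1,2,3$
respectively. For every $T$ and $\Lambda$ there are positive constants $k$,
$\lambda_1=\lambda_2$ and $r_1=r_2$ such that every path with
$[w]_\gamma\le\Lambda$ has at least two optimal controls.
\end{theorem}

These data satisfy \textbf{A}--\textbf{D} and \textbf{F}. For $h_j=0$ we get
two deterministic continuous optimal controls, contrary to
\cite[Theorem 4]{EE}.

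\medskip
\pf Write $\lambda_j=\lambda$ and $r_j=\mu/\lambda$. The constants below do
not depend on $w,k,\lambda,\mu$. An optimal control exists by Theorem
\ref{wp}. Suppose that it is unique. Then it is invariant under exchange of
the languages, and so are its state and its adjoint state. Dropping indices,
\[
\partial_ty=Ly+\beta y(1-2f),\qquad
-\partial_tp=L^*p+\beta(1-4f)p+E(\lambda f-\mu).
\]
The maximum principle and the linear estimates give $c\le f\le C$,
$|\nabla y|+|\nabla f|\le C$ and $|p|\le C(\lambda+\mu)$. Fix a small $\mu$,
and let $\lambda\le c\mu$ with $c$ small. Then $E(\lambda f-\mu)\le-c\mu$, and
\eqref{proj} gives $s_1=s_2=2$ and
$\beta-2=-py(1-2f)\in[-\frac12,\frac12]$.

Since $f=1$ on $\partial\Omega$, there is a fixed cylinder $Q'\Subset Q$ on
which $f\ge\frac34$. Testing the adjoint equation with a fixed nonnegative
bump function in $Q'$ gives $\|p\|_{L^2(Q')}\ge c\mu$. Hence
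$\|\beta-2\|_{L^2(Q')}\ge c\mu$.

Fix $\theta\in C_c^\infty(Q)$ with $0\le\theta\le\frac12$ and $\theta=\frac12$
on $Q'$. Put
\[
\tilde y_{1,2}=(1\pm\theta)y,\qquad
\tilde\beta_{1,2}=2+(\beta-2)\frac{1\pm\theta}{1+\theta^2},\qquad
\tilde s_1=2+\frac{\phi}{k},\qquad \tilde s_2=2,
\]
where $\phi$ is defined by
$\partial_t\tilde y_1-L\tilde y_1-\tilde\beta_1\tilde y_1(1-2f)
=\phi E\tilde y_1\tilde y_2$. The equation for $y$ shows that $|\phi|\le C$,
so this control is admissible for large $k$. Since
$\tilde\beta_1\tilde y_1+\tilde\beta_2\tilde y_2=2\beta y$, the second state
equation holds too. The cost changes by
\[
\int_Q\Big(-\frac{(\beta-2)^2\theta^2}{1+\theta^2}+\frac{\phi^2}{2k^2}
+\lambda\theta^2f^2\Big)\le-c\mu^2+Ck^{-2}+C\lambda .
\]
This is negative for large $k$ and small $\lambda$, a contradiction. \qed

\medskip
Finally, adaptedness cannot be required.

\begin{theorem}\label{adapt}
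Let \textbf{A}--\textbf{D} hold, and let $h_1(x)\ne h_2(x)$ for some
$x\in\Omega_0$. Then no adapted control with continuous realizations is almost
surely a local minimizer of $J(B,\cdot)$.
\end{theorem}

Countably many deterministic continuous controls are dense in $\U$, and
$J(B,\cdot)$ is continuous wherever it is finite. So a control of finite cost
which is almost surely as good as each adapted continuous control would be
pathwise optimal. Under these hypotheses, the problem as posed in \cite{EE}
therefore has no solution.

\medskip
\pf We use the following fact. Let $W_t\in\R^n$ and $Y_t\in\R$ be
$\mathfrak F(t)$-measurable. Let $\mathcal N_t$ be independent of
$\mathfrak F(t)$, with a fixed nondegenerate Gaussian law. If $W_t\to W$ and
$W_t\cdot\mathcal N_t-Y_t\to0$ almost surely as $t\uparrow T$, then $W=0$
almost surely. Indeed, conditioning on $\mathfrak F(t)$ gives
\[
\mathbb P\big(|W_t|\ge\kappa,\ |W_t\cdot\mathcal N_t-Y_t|\le\epsilon\big)
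\le C\epsilon/\kappa\qquad(\epsilon,\kappa>0).
\]

Suppose that such a control exists. Its state is adapted, since it is the
limit of the truncated states, which depend continuously on the past of
$(B,u)$. We work at the point $x$, and put $z_j=p_j/E_j$ and $\tau=T-t$. By
Theorem \ref{nec}, for $t$ near $T$ the difference $z_1-z_2$ equals the adapted
process $(\bar s_1-s_1)/(kf_1^\alpha f_2)$. Regularity and \eqref{adj} give
$-\partial_tp_j=\lambda_jE_j(f_j-r_j)+O(\tau)$. Hence
\[
z_j(t)=\lambda_j\tau(f_j-r_j)(t)
+\lambda_j(2f_j-r_j)(t)\,h_j\cdot\int_t^T(B(t')-B(t))\,dt'+o(\tau^{3/2}).
\]
Dividing by $\tau^{3/2}$ and using the fact, we get
$\lambda_1(2f_1-r_1)h_1=\lambda_2(2f_2-r_2)h_2$ at time $T$.

Also $f_j(T)=f_j(t)\big(1+h_j\cdot(B(T)-B(t))\big)+o(\sqrt\tau)$. So, if
$c_1,c_2$ are constants and $c_1f_1(T)-c_2f_2(T)$ is deterministic, the fact
gives $c_1f_1(T)h_1=c_2f_2(T)h_2$. Choose $i$ such that the numbers
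$\eta_j=h_{i,j}(x)$ differ. We have shown that
$\lambda_1\eta_1f_1(T)-\lambda_2\eta_2f_2(T)$ is deterministic. Applying the
last implication twice gives
$\lambda_1\eta_1^sf_1(T)=\lambda_2\eta_2^sf_2(T)$ for $s=2,3$. Since $f_j>0$,
this forces $\eta_1=\eta_2$, a contradiction. \qed

\section{Conclusions}

The language competition problem is not convex, and it can have several
optimal policies. A very weak random perturbation of the environment can
remove this ambiguity. The results are as follows.
\begin{itemize}
\item Under \textbf{A}--\textbf{E}, for any horizon and any $\alpha>0$, almost
surely all local minimizers have quadratic growth and distinct costs.
\item Assumption \textbf{E} holds for a generic profile of one Brownian motion,
even if it acts on one language in a small ball.
\item If \textbf{F} also holds, the optimal control exists, is unique and
continuous, and is Lipschitz stable under H\"older-bounded perturbations of
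the noise path.
\item Uniqueness can fail without \textbf{E}. Under \textbf{D}, the optimum is
not adapted if the two languages feel different noise in $\Omega_0$.
\end{itemize}
We do not prove existence when \textbf{F} fails, and we do not know whether
\textbf{D} is necessary. Minimizing the expected cost over adapted controls is
a different problem, which is not treated here.

\appendix
\section*{Appendix}

We use the following linear theory \cite[Theorem IV.9.1 and Lemma II.3.3]{LSU}.
Let $s\in\{2,q\}$, $D>0$, and let $v,c$ be bounded. The equation
$\partial_tz-D\Delta z-v\cdot\nabla z-cz=\phi\in L^s(Q)$, with zero initial
and boundary values, has a unique solution in $W^{2,1}_s(Q)$, and
$\|z\|_{W^{2,1}_s}\le C\|\phi\|_s$. By iteration and Gronwall's inequality,
the same holds for systems coupled through bounded terms of order zero. The
space $W^{2,1}_q(Q)$ embeds compactly in $C^{1/2}(\overline Q)$, and its norm
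controls $\|\nabla z\|_\infty$.

For each integer $M\ge2$ fix $A_M\in C_c^\infty((0,\infty)^2;\R^{2\times4})$,
equal to $A$ on $[1/M,M]^2$ and extended by zero. The \emph{truncated problem}
has $A_M$ in place of $A$ and no positivity requirement. Its cost is $J_M$.

\begin{lem}\label{trunc}
Let $\|w\|_\infty,\|w'\|_\infty\le\Lambda$ and $u,u'\in\U$. For the truncated
problem the following hold, with $C=C(M,\Lambda)$.
\begin{itemize}
\item[(a)] The pair $X=(y,p)$ exists and is unique, $\|X\|_{W^{2,1}_q}\le C$,
and $|p|\le C(T-t)^{1/2}$.
\item[(b)] $\|X'-X\|_{W^{2,1}_s}\le C(\|u'-u\|_s+\|w'-w\|_\infty)$ for
$s\in\{2,q\}$.
\item[(c)] For fixed $w$, if $u_\nu\to u$ weakly in $L^2$, then $y_\nu\to y$
uniformly.
\item[(d)] With $G$ and $\Gamma$ evaluated at $(w,u)$,
\begin{multline*}
\Big|J_M(w',u')-J_M(w,u)-\int_Q(u-\bar u+G)\cdot(u'-u)
-\int_0^T\Gamma\cdot(w'-w)\,dt\Big|\\
\le C\big(\|u'-u\|_2^2+\|w'-w\|_\infty^2\big).
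\end{multline*}
Moreover, $\|\Gamma(\cdot;w,u')-\Gamma(\cdot;w,u)\|_{L^1(0,T)}\le C\|u'-u\|_2$.
\end{itemize}
If $J(w,u)<\infty$ and $1/M<f_j<M$ on $\overline Q$, then these bounds and the
identity $J(w,\cdot)=J_M(w,\cdot)$ hold on an $L^2$-neighbourhood of $u$ in
$\U$.
\end{lem}

\pf The truncated reaction is bounded and globally Lipschitz in $y$. Picard
iteration and the linear theory give $y$, and the linear theory in reversed
time gives $p$. The last bound in (a) follows from $p(T)=0$ and the embedding.

The difference $y'-y$ solves a linear system with bounded coefficients. Since
$y$ and $\nabla y$ are bounded, its source is bounded by $C(|u'-u|+|w'-w|)$.
The same holds for $p'-p$, with the additional source $C|y'-y|$. This proves
(b).

For (c), take a subsequence along which $y_\nu$ converges uniformly and weakly
in $W^{2,1}_q$. The reaction is linear in $u$, so the limit solves the equation
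for $u$ and equals $y$.

For (d), keep $p$ fixed and write
\[
J_M(w',u')=\int_Q\Big[\tfrac12|u'-\bar u|^2+\ell(w',y')+u'\cdot G(w',y',p)
+\sum_jp_j\big(L_j(w')y_j'-\partial_ty_j'\big)\Big].
\]
Expand the right side at $(w,y,u)$. The term linear in $y'-y$ vanishes by
\eqref{adj}. The remainder is at most
$C(\|u'-u\|_2^2+\|w'-w\|_\infty^2+\|y'-y\|^2_{L^2(0,T;H^1)})$, and (b)
applies. The bound on $\Gamma$ follows from \eqref{Gamma} and (b). The final
assertion follows from (c). \qed

\medskip
Fix a countable dense subset of $L^2(Q)^4$, and consider the closed balls with
centres in it and rational radii. Let $\mathfrak B$ be the family of nonempty
intersections of $\U$ with unions of at most two such balls. Fix also a
countable set $\mathfrak N\subset C_c^\infty(0,T)$ such that, for every
rational $t\in[0,T)$, its elements supported in $(t,T)$ are dense in
$L^2(t,T)$.

\begin{lem}\label{typ}
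Almost surely, $B$ is rough and has the following property. For all $M$,
$\mathcal B\in\mathfrak B$ and $\eta\in\mathfrak N$ there is $C$ such that, for
the truncated problem,
\begin{equation}\label{key}
\Big|\int_0^T\big(\Gamma_1(t;B,u)-\Gamma_1(t;B,u')\big)\eta(t)\,dt\Big|
\le C\sqrt\epsilon
\end{equation}
whenever $u,u'\in\mathcal B$ and
$\epsilon:=J_M(B,u)+J_M(B,u')-2\inf_{\mathcal B}J_M(B,\cdot)\le1$.
\end{lem}

\pf Fix $t$ and an open ball in $\R^n$. The event that
$\sqrt\nu\,(B(t+1/\nu)-B(t))$ lies in the ball has a positive probability
independent of $\nu$. By Fatou's lemma and Blumenthal's zero--one law, it
occurs infinitely often almost surely. Countably many times and balls give
roughness.

Fix $M,\mathcal B,\eta$, and identify $\eta$ with the path $(\eta,0,\dots,0)$.
The function $\mathcal V(w)=\inf_{\mathcal B}J_M(w,\cdot)$ is continuous on
$\mathcal W$. Let $\mathcal G$ be the Borel set of paths $w$ for which there is
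$C$ with
\[
\mathcal V(w+\theta\eta)+\mathcal V(w-\theta\eta)-2\mathcal V(w)\ge-C\theta^2
\qquad(|\theta|\le1).
\]
By Lemma \ref{trunc}(d), on each bounded interval the functions
$\theta\mapsto J_M(w+\theta\eta,u)-C\theta^2$ are concave, with one $C$ for all
$u$. Hence so is $\mathcal V(w+\theta\eta)-C\theta^2$. A concave function has a
second order expansion at almost every point. So, for every $w$, we have
$w+\theta\eta\in\mathcal G$ for almost every $\theta$. By Fubini's theorem,
$\mathbb P(B+\theta\eta\in\mathcal G)=1$ for some $\theta$. By the
Cameron--Martin theorem, $\mathbb P(B\in\mathcal G)=1$.

Let $B\in\mathcal G$, and let $\mathcal I$ be the integral in \eqref{key}. For
$|\theta|\le1$,
\[
2\mathcal V(B)-C\theta^2\le J_M(B+\theta\eta,u)+J_M(B-\theta\eta,u')
\le2\mathcal V(B)+\epsilon+\theta\mathcal I+C\theta^2 .
\]
Take $\theta=\pm\sqrt\epsilon$, or let $\theta\to0^\pm$ if $\epsilon=0$. There
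are only countably many triples $(M,\mathcal B,\eta)$. \qed

\begin{lem}\label{reg}
Let \textbf{D} hold. Suppose that $X\in W^{2,1}_q(Q)^4$, with $y>0$ and
$p(T)=0$, solves \eqref{ham} on $\Omega_0\times I$. Then $X$ is regular there.
So is any solution $Z=(\xi,\zeta)\in W^{2,1}_2(Q)^4$ of the linearized system
with $\zeta(T)=0$.
\end{lem}

\pf Each of $\partial_ty_j-D_j\Delta y_j$ and $\partial_tp_j+D_j\Delta p_j$ is
a smooth function of $(x,t,w(t),X,\nabla X)$, affine in $\nabla X$. Suppose
that the spatial derivatives of $X$ up to order $s$ lie in $W^{2,1}_q$ on
compact subsets of $\Omega_0\times I$. Those up to order $s+1$ are then locally
bounded, so the right sides have $s+1$ spatial derivatives locally in $L^q$.

Take a spatial difference quotient of a derivative of order $s$. Multiply it by
a cutoff which vanishes near $\partial\Omega_0$ and near the left end of $I$.
The $y$-components then have zero initial values, and the $p$-components have
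zero final values. The linear estimate, forward for $y$ and backward for $p$,
gives the assertion for $s+1$. So all spatial derivatives are continuous, and
by the equation they are $C^1$ in time. For $Z$, which solves a linear system
with coefficients smooth in $x$, the same induction works in $W^{2,1}_2$. \qed

\begin{lem}\label{ucp}
Let $Z\in W^{2,1}_2(Q)^4$ vanish on $\partial\Omega\times(0,T)$ and satisfy
\eqref{ineq}. If $Z=0$ on $O'\times(t_1,T)$ for some nonempty open
$O'\subset\Omega$ and some $t_1<T$, then $Z=0$ in $Q$.
\end{lem}

\pf \emph{Continuation in space.} Put $Q_1=\Omega\times(t_1,T)$. We use the
following consequence of the Carleman estimate in
\cite[Chapter I, Lemmas 1.1 and 1.2]{FI}. There is a weight
$\vartheta=\vartheta_0(x)/((t-t_1)(T-t))$, with $\vartheta_0>0$ on
$\overline\Omega$, such that
\[
s\int_{Q_1}e^{-2s\vartheta}(z^2+|\nabla z|^2)
\le C\int_{Q_1}e^{-2s\vartheta}|\partial_tz\pm D_j\Delta z|^2
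\]
for all large $s$ and all $z\in W^{2,1}_2(Q_1)$ which vanish on
$(\partial\Omega\cup O')\times(t_1,T)$. One weight serves for both signs,
because it is invariant under time reversal. It serves for both $j$ once its
free parameter is large enough. Adding the four estimates and using
\eqref{ineq} with $s$ large, we get $Z=0$ on $Q_1$.

\emph{Continuation in time.} We follow the method of \cite{LM,BC}. Norms are
now those of $L^2(\Omega)^4$. After reversing time we have $Z(0)=0$ and, by
Poincar\'e's inequality, $\|Z'-\mathcal AZ\|\le C_0\|\nabla Z\|$. Here
$\mathcal A=\operatorname{diag}(-D_1,-D_2,D_1,D_2)\Delta$ is self-adjoint with
Dirichlet conditions.

Let $\chi(t)$ be smooth, equal to $1$ on $[0,\tau/2]$, with $\chi(\tau)=0$. Put
$W=e^{\kappa(t-\tau)^2/2}\chi Z$ and
$\mathcal A_t=\mathcal A+\kappa(t-\tau)$. Since $W(0)=W(\tau)=0$,
\[
\int_0^\tau\|W'-\mathcal A_tW\|^2dt
=\int_0^\tau\big(\|W'\|^2+\|\mathcal A_tW\|^2+\kappa\|W\|^2\big)dt .
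\]
Moreover,
\[
c\|\nabla W\|^2\le\|\mathcal AW\|\,\|W\|
\le(\kappa^{-1/2}+\tau)\big(\|\mathcal A_tW\|^2+\kappa\|W\|^2\big).
\]
For $\kappa\ge\tau^{-2}$ it follows that
\[
c\int_0^\tau\|\nabla W\|^2dt\le4\tau C_0^2\int_0^\tau\|\nabla W\|^2dt
+C_\tau e^{\kappa\tau^2/4}.
\]
For small $\tau$ the first term on the right is absorbed. On $[0,\tau/4]$ the
squared weight is at least $e^{9\kappa\tau^2/16}$. Letting $\kappa\to\infty$
gives $Z=0$ on $[0,\tau/4]$. The argument can be restarted at any earlier
time than $T$ at which $Z$ vanishes, so $Z=0$ on $[0,T]$. \qed

\end{document}
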